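\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
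\newcommand{\Sc}{\mathcal{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}

\title{Extended mean-field control with Poissonian common noise:
A necessary and sufficient condition on additive L\'evy idiosyncratic noise
for exact realization by strict controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a solution of the controlled Fokker-Planck equation of
extended mean-field control with Poissonian common noise is exactly the
conditional state-control law of a strict control. We work in the weak
formulation, with bounded Borel drift and common jump coefficients, and with an
arbitrary additive L\'evy process in $\R^n$ as idiosyncratic noise. Let $\Psi$
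be its characteristic exponent. We prove that every solution of every such
system is realized by a strict control if and only if
$\liminf_{|\xi|\to\infty}\RE\Psi(\xi)/|\xi|>0$. The Cauchy process satisfies
this condition, while some processes of unbounded variation do not. The same
condition characterizes the noises for which optimal strict controls always
exist without convexity in the action. Here the data are continuous, the common
jumps are uncontrolled, and the law of the control enters only the cost,
convexly. The condition is also necessary and sufficient for the weak
solvability of $\d X_t=\beta(t,X_t)\d t+\d L_t$ for every bounded Borel
$\beta$. The main tool is an entropy estimate for the marginal laws, which
replaces Krylov's estimate and requires no smallness of the drift.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an extended mean-field control (MFC) problem, the dynamics and the cost of an
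agent depend on the joint distribution of the states and actions in the
population; see Acciaio et al.~\cite{ABC} and Djete~\cite{Djete}. Bo, Wang, Wei
and Yu~\cite{BWWY} introduced such problems with a Poisson random measure as
common noise. To derive the Hamilton-Jacobi-Bellman (HJB) equation, they passed
to a controlled Fokker-Planck problem, as Motte and Pham~\cite{MP} had done in
discrete time. The planner then chooses a kernel, which prescribes the
distribution of the action at each state. Every strict control induces such a
kernel. The return from kernels to strict controls is singled out in
\cite{BWWY} as the main difficulty. It is carried out there approximately, for
the values, under smoothness assumptions on solutions of equations on the
Wasserstein space.

The obvious way to implement a kernel is to draw a new action independently at
each instant. This does not define a measurable process, and the remedies based
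on Fubini extensions leave the usual stochastic calculus; see Sun~\cite{Sun} and
Carmona and Lauri\`ere~\cite{CL}. Existence theory therefore relies on the
Filippov-Roxin convexity condition, under which a mixture of actions can be
replaced by a single action. We refer to El Karoui et al.~\cite{EKNJ} for
classical control, to Lacker~\cite{Lacker15,Lacker17} for mean-field games and
control, to Bo et al.~\cite[Corollary 2.6]{BWWY2} for Poissonian common noise,
and to Lu and Wang~\cite{LW} for McKean-Vlasov equations with jumps. Without
convexity, the chattering lemma gives only an approximation. It produces no
optimizer and does not preserve constraints on the laws.

There are indications that noise can take the place of convexity. For
nondegenerate Brownian diffusions with controlled drift, extreme ergodic
occupation measures come from non-randomized feedbacks; see Arapostathis et
al.~\cite[Section 3.2]{ABG}, and Piunovskiy and Zhang~\cite{PZ} for discrete
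time. Prokaj et al.~\cite{PRS} showed that a Brownian motion can hide a drift of
constant modulus, with the help of one uniform random variable. These arguments
use elliptic regularity or Girsanov's theorem. Under pure-jump noise the drift
can be read off the path, so only the marginal laws can be preserved, and it is
not clear how much noise this takes. We determine the amount for every additive
L\'evy noise $L$. If $\Psi$ is its characteristic exponent, the condition is
\begin{equation}\label{eq:C}
\liminf_{|\xi|\to\infty}\frac{\RE\Psi(\xi)}{|\xi|}>0. \tag{C}
\end{equation}

Our first main contribution is the exact realization theorem
(Theorem~\ref{thm:realize}). Under \eqref{eq:C}, and for bounded Borel
coefficients, every kernel-valued control is realized by a strict control in the
weak formulation. The strict control is a feedback of time, state, past common
shocks and one uniform random variable drawn at time zero. The kernel is merely
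measurable, the action space need not be convex, and the common jumps may depend
on the action and on the joint law. Under the further continuity and structure
conditions of Assumption~\ref{ass:exist}, optimal strict controls then exist
without the Filippov-Roxin condition (Theorem~\ref{thm:exist}).

Our second main contribution is the entropy estimate behind this result
(Theorem~\ref{thm:entropy}). It shows that a L\'evy process satisfying
\eqref{eq:C}, perturbed by any bounded adapted drift, has a density at almost
every time. It also gives weak solutions of
\begin{equation}\label{eq:SDE}
\d X_t=\beta(t,X_t)\,\d t+\d L_t
\end{equation}
for every bounded Borel $\beta$. In dimension one, such solutions were obtained
by Tanaka et al.~\cite{TTW} and, for time-dependent drifts, by
Kurenok~\cite{Kurenok}, when $\RE\Psi(\xi)/|\xi|\to\infty$. Zhang~\cite{Zhang}
proved Krylov estimates in $\R^n$ for stable noise of index greater than one.
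For Cauchy noise the drift and the noise have the same order, and the results
for discontinuous drifts that we know, which go back to
Tsuchiya~\cite{Tsuchiya}, are perturbative. Our estimate needs no smallness of
the drift, and no symmetry, scaling or moment of the noise. We smooth the law by
the heat flow and compare, scale by scale, its Fisher information with the
oscillation of the averaged drift. These oscillations are square summable over
the scales, which closes the estimate at the critical order. The guiding idea is
that a positive solution of an equation with nearly constant coefficients cannot
oscillate. It comes from De Philippis and Rindler~\cite{DPR}, whose proof uses
singular integrals.

Our third contribution is the necessity of \eqref{eq:C}
(Theorem~\ref{thm:trap}). If it fails, we construct a continuous drift and a
null set in space-time with two properties. Every solution with this drift
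spends almost all its time in the set, and no other velocity in the same
direction can be used there. This single construction disproves all the preceding conclusions, so
each of them is equivalent to \eqref{eq:C} (Theorem~\ref{thm:main}).

Our model differs from that of \cite{BWWY} in allowing any L\'evy idiosyncratic
noise, but only additively, and in using bounded coefficients and the weak
formulation. Controlled volatility, strong solutions and uniqueness are not
treated.

Section~\ref{sec:model} formulates the problem and states the main theorem.
Section~\ref{sec:entropy} proves the entropy estimate,
Section~\ref{sec:strict} constructs the strict controls, and
Section~\ref{sec:necessity} proves necessity. Section~\ref{sec:example} gives
examples. Three auxiliary lemmas are proved in Appendix~\ref{sec:app}.

\medskip
\noindent{\it Notations.}
\begin{center}
\begin{tabular}{ll}
$\Pc(E)$ & Probability measures on $E$, with the weak topology\\
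$\langle\phi,\mu\rangle$, $\|\mu\|$ & Integral of $\phi$ against $\mu$; total variation norm of $\mu$\\
$\Law(\cdot)$, $\Law(\cdot|\G)$ & Law; conditional law given $\G$\\
$G_s$ & Centered Gaussian density with covariance $s\,\mathrm{Id}$, or its periodization\\
$\Ent(\mu)$ & $\int p\log p\,\d x$ if $\mu=p\,\d x$ on a torus, and $+\infty$ otherwise\\
$\Lip(\varphi)$ & Lipschitz constant of $\varphi(t,x)$ in $x$, uniformly in $t$
\end{tabular}
\end{center}

\section{Setup and Problem Formulation}\label{sec:model}

\subsection{Strict controls and kernel-valued controls}

Fix $T>0$. The idiosyncratic noise is a L\'evy process $L$ in $\R^n$ with
$\E[e^{\im\xi\cdot L_t}]=e^{-t\Psi(\xi)}$, where
\begin{equation}\label{eq:LK}
\Psi(\xi)=-\im\ell_0\cdot\xi+\tfrac12\xi\cdot\Sigma\xi
+\int_{\R^n}\big(1-e^{\im\xi\cdot y}+\im\xi\cdot y\,\mathbf 1_{|y|\le1}\big)\Pi(\d y).
\end{equation}
Its generator is denoted by $\A$, so that
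$\A e^{\im\xi\cdot x}=-\Psi(\xi)e^{\im\xi\cdot x}$. Since $\RE\Psi\ge0$,
condition \eqref{eq:C} means that, for some $c>0$ and $c_1\ge0$,
\begin{equation}\label{eq:C2}
\RE\Psi(\xi)\ge c|\xi|-c_1,\qquad\xi\in\R^n.
\end{equation}
The common noise is a Poisson random measure $N(\d t,\d z)$ with intensity
$\d t\,\lambda(\d z)$ on a standard Borel space $Z$, where
$\bar\lambda:=\lambda(Z)\in[0,\infty)$. We write $\tilde N$ for the compensated
measure and $\Gb=(\G_t)$ for the completed filtration of $N$.

\begin{ass}\label{ass:basic}
The action space $U$ is a compact metric space and $\mu_0\in\Pc(\R^n)$. The
$\R^n$-valued coefficients $b(t,x,\rho,u)$ and $\gamma(t,x,\rho,u,z)$ are
bounded and Borel, where $\rho$ ranges over $\Pc(\R^n\times U)$.
\end{ass}

We put $b^\circ:=b-\int_Z\gamma\,\lambda(\d z)$.

\begin{definition}\label{def:strict}
A strict control consists of a filtered probability space
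$(\Omega,\F,\Fb,\Pb)$ and the following objects on it.
\begin{itemize}
\item[\rm(a)] Independent $\Fb$-adapted noises $L$ and $N$ with the laws above,
whose increments after any time $t$ are jointly independent of $\F_t$.
\item[\rm(b)] An $\Fb$-predictable $U$-valued process $\alpha$, a c\`adl\`ag
$\Fb$-adapted process $X$ with $\Law(X_0)=\mu_0$, and a $\Gb$-predictable
process $\rho$, such that $\rho_t=\Law((X_t,\alpha_t)|\G_t)$ a.s.\ for a.e.\ $t$
and
\begin{equation}\label{eq:state}
\d X_t=b(t,X_t,\rho_t,\alpha_t)\,\d t+\d L_t
+\int_Z\gamma(t,X_{t-},\rho_t,\alpha_t,z)\,\tilde N(\d t,\d z).
\end{equation}
\end{itemize}
\end{definition}

The measure $N$ does not charge predictable $\d t\times\d\Pb$-null sets, so the
version of $\rho$ is immaterial. The next definition is the controlled
Fokker-Planck equation of \cite{BWWY}, written for the joint law.

\begin{definition}\label{def:kernel}
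A kernel-valued control is a pair $(\mu,\rho)$ with the following properties.
The process $\mu$ is c\`adl\`ag, $\Gb$-adapted and $\Pc(\R^n)$-valued. The
process $\rho$ is $\Gb$-predictable and $\Pc(\R^n\times U)$-valued, and its
first marginal is $\mu_{t-}$, $\d t\times\d\Pb$-a.e. Almost surely, for all
$\phi\in C_b^\infty(\R^n)$ and $t\in[0,T]$,
\begin{equation}\label{eq:SFP}
\begin{aligned}
\langle\phi,\mu_t\rangle&=\langle\phi,\mu_0\rangle
+\int_0^t\!\!\int\big(\A\phi(x)+b^\circ(s,x,\rho_s,u)\cdot\nabla\phi(x)\big)\rho_s(\d x,\d u)\,\d s\\
&\quad+\int_0^t\!\!\int_Z\int\big(\phi(x+\gamma(s,x,\rho_s,u,z))-\phi(x)\big)\rho_s(\d x,\d u)\,N(\d s,\d z).
\end{aligned}
\end{equation}
A strict control realizes $(\mu,\rho)$ if $\Law(X_t|\G_t)=\mu_t$ a.s.\ for every
$t$, and $\Law((X_t,\alpha_t)|\G_t)=\rho_t$ a.s.\ for a.e.\ $t$. Here $\mu$ and
$\rho$ are viewed as functions of $N$.
\end{definition}

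The kernel $\hat\alpha$ of \cite{BWWY} is recovered from
$\rho_t(\d x,\d u)=\mu_{t-}(\d x)\hat\alpha_t(x,\d u)$. The easy direction is
proved as in that paper.

\begin{lemma}\label{lem:easy}
Under Assumption~\ref{ass:basic}, every strict control realizes some
kernel-valued control.
\end{lemma}

\subsection{The control problem and the main result}

Given costs $f(t,x,\rho,u)$ and $g(x,\mu)$, let
$\hat f(t,\rho):=\int f(t,x,\rho,u)\rho(\d x,\d u)$ and
$\hat g(\mu):=\int g(x,\mu)\mu(\d x)$. The planner minimizes
\begin{equation}\label{eq:cost}
\E\bigg[\int_0^Tf(t,X_t,\rho_t,\alpha_t)\,\d t+g(X_T,\mu_T)\bigg]
=\E\bigg[\int_0^T\hat f(t,\rho_t)\,\d t+\hat g(\mu_T)\bigg]
\end{equation}
over strict controls, where $\mu_T=\Law(X_T|\G_T)$. The right-hand side also
defines the cost of a kernel-valued control. The following assumption is used
only for the existence of optimizers.

\begin{ass}\label{ass:exist}
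The coefficients $b$ and $\gamma$ depend on $\rho$ only through its first
marginal, and $\gamma$ does not depend on $u$. The functions $b$, $f$, $g$ and
$\gamma(\cdot,z)$, $z\in Z$, are bounded and continuous. The function
$\hat f(t,\cdot)$ is convex on each set of measures with a given first marginal.
\end{ass}

The last condition concerns mixtures of laws, not of actions. It holds
automatically if $f$ depends on $\rho$ only through its first marginal.

\begin{theorem}\label{thm:main}
Fix $T$, $\lambda$ and a L\'evy process $L$ in $\R^n$. The following are
equivalent.
\begin{itemize}
\item[\rm(i)] Condition \eqref{eq:C} holds.
\item[\rm(ii)] For all data satisfying Assumption~\ref{ass:basic}, every
kernel-valued control is realized by a strict control.
\item[\rm(iii)] For all data satisfying Assumptions~\ref{ass:basic} and
\ref{ass:exist}, the cost \eqref{eq:cost} has a minimizer among strict controls.
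\item[\rm(iv)] For every bounded Borel $\beta:[0,T]\times\R^n\to\R^n$ and every
initial law, \eqref{eq:SDE} has a weak solution on $[0,T]$.
\item[\rm(v)] Whenever $L$ is an $\Fb$-L\'evy process, $X_0$ is
$\F_0$-measurable and $(\beta_t)$ is bounded and progressively measurable, the
law of $X_0+L_t+\int_0^t\beta_s\,\d s$ has a density for a.e.\ $t\in[0,T]$.
\end{itemize}
\end{theorem}

Corollary~\ref{cor:weak} and Theorems~\ref{thm:realize} and \ref{thm:exist} show
that (i) implies the other statements. The converses are proved in
Section~\ref{sec:necessity}.

\section{An Entropy Estimate for L\'evy Processes with Drift}\label{sec:entropy}

\subsection{Flows and their regularization}

Let $\beta(t,x)$ be bounded and Borel. An \emph{$L$-flow with drift $\beta$} is
a continuous curve $(\mu_t)_{t\in[0,T]}$ in $\Pc(\R^n)$ such that
\begin{equation}\label{eq:flow}
\langle\phi,\mu_t\rangle=\langle\phi,\mu_0\rangle
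+\int_0^t\langle\A\phi+\beta(r,\cdot)\cdot\nabla\phi,\mu_r\rangle\,\d r,
\qquad\phi\in C_b^\infty(\R^n).
\end{equation}
By Fourier inversion and a cutoff, it suffices to check this for
$\phi(x)=e^{\im\xi\cdot x}$. We also write $\mu$ for the measure
$\mu_t(\d x)\,\d t$. Flows on a torus $\Tb=\R^n/R\mathbb Z^n$ are defined with
periodic test functions. The projection of a flow to $\Tb$ is a flow, whose
drift is the conditional expectation of $\beta$ given the projected point.

For $\delta>0$, let $L^\delta:=L+\sqrt\delta B$ with an independent Brownian
motion $B$, and let $P_t^\delta$ be convolution with $\Law(L^\delta_t)$. The
exponent of $L^\delta$ satisfies \eqref{eq:C2} whenever $\Psi$ does, with the
same constants. For vector measures $J$,
\begin{equation}\label{eq:smoothing}
\|\dv P_t^\delta J\|\le C_n(\delta t)^{-1/2}\|J\|.
\end{equation}
Given an $L$-flow $\mu$ with drift $\beta$ and a bounded Borel vector field $h$,
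set
\begin{equation}\label{eq:reg}
p_t^\delta:=\mu_t*G_{\delta(1+t)},\qquad
h^\delta(t,\cdot):=\frac{(h(t,\cdot)\mu_t)*G_{\delta(1+t)}}{p_t^\delta}.
\end{equation}
Then $\sup|h^\delta|\le\sup|h|$, and $p^\delta$ is an $L^\delta$-flow with drift
$\beta^\delta$. Jensen's inequality and dominated convergence give, for bounded
continuous $\varphi$,
\begin{equation}\label{eq:strong}
\limsup_{\delta\downarrow0}\int_0^T\!\!\int|h^\delta-\varphi|^2p^\delta\,\d x\,\d t
\le\int|h-\varphi|^2\,\d\mu.
\end{equation}

The next lemma does not use \eqref{eq:C}. Part (b) is a superposition principle
of the type proved in \cite{Figalli,RXZ}. We include its proof because $\Pi$ is
not assumed to have a logarithmic moment.

\begin{lemma}\label{lem:flows}
\begin{itemize}
\item[\rm(a)] For $\delta>0$, $\nu\in\Pc(\R^n)$ and bounded Borel $\beta$, there
is exactly one $L^\delta$-flow with drift $\beta$ starting from $\nu$. It is the
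only solution of
\begin{equation}\label{eq:duhamel}
m_t=P_t^\delta\nu-\int_0^t\dv P_{t-r}^\delta\big(\beta(r,\cdot)m_r\big)\,\d r
\end{equation}
among measurable families of signed measures with $\sup_t\|m_t\|<\infty$.
\item[\rm(b)] Every $L$-flow with drift $\beta$ is the family of marginal laws
of a weak solution of \eqref{eq:SDE}.
\item[\rm(c)] Any family of $L^\delta$-flows, $0\le\delta\le1$, with uniformly
bounded drifts and tight initial laws is relatively compact in
$C([0,T];\Pc(\R^n))$.
\end{itemize}
\end{lemma}

\subsection{The estimate}

The entropy that a flow carries at small scales is controlled by the distance
from its drift to a smooth vector field. It is essential that the constant $C$
below does not depend on this vector field or on the period.

\begin{theorem}\label{thm:entropy}
Assume \eqref{eq:C2}. Let $\mu$ be an $L$-flow on $\Tb=\R^n/R\mathbb Z^n$ with
bounded drift $\beta$. Let $\varphi$ be a smooth vector field on
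$[0,T]\times\Tb$, and put $d:=\|\beta-\varphi\|_{L^2(\mu)}$. Then $\mu_t$ has a
density for a.e.\ $t$, and for $\sigma\in(0,1]$,
\begin{align}
\int_0^T\big(\Ent(\mu_t)-\Ent(\mu_t*G_\sigma)\big)\,\d t&\le C(d+d^2)+\omega(\sigma),\label{eq:ent}\\
\bigg(\int_0^T\|\mu_t-\mu_t*G_{2\sigma}\|\,\d t\bigg)^2&\le8T\big(C(d+d^2)+\omega(\sigma)\big).\label{eq:TV}
\end{align}
Here $C$ depends only on $n,c,T$. The finite function $\omega$ depends only on
$n,c,c_1,T,R,\Lip(\varphi)$, and $\omega(\sigma)\to0$ as $\sigma\downarrow0$.
\end{theorem}

\begin{proof}
For $s>0$ and $t\in[0,T]$, put
\[
p:=\mu_t*G_s,\qquad j:=\big((\beta-\varphi)(t,\cdot)\mu_t\big)*G_s,\qquad
d_t:=\|(\beta-\varphi)(t,\cdot)\|_{L^2(\mu_t)}.
\]
The function $p$ is strictly positive, smooth in $(s,x)$ and Lipschitz in $t$.
With all integrals over $\Tb$, define the following functions of $(s,t)$:
\[
\mathsf I:=\int\frac{|\nabla p|^2}{p},\qquad
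\mathsf K:=\int|\nabla^2\log p|^2p,\qquad
\mathsf D:=\int\Big|\nabla\frac jp\Big|^2p,\qquad
\mathsf F:=\int\frac{j\cdot\nabla p}{p}.
\]
Let $\hat w(\xi)$, $\xi\in(2\pi/R)\mathbb Z^n$, be the coefficients of
$w:=\sqrt p$ in the orthonormal Fourier basis, so that $\sum|\hat w(\xi)|^2=1$.
Put $\mathsf S:=\sum|\xi||\hat w(\xi)|^2$. Finally, for $0<a<\sigma$, let
\[
A_t:=\int_a^\sigma\mathsf I\,\d s,\qquad B_t:=\int_a^\sigma s\,\mathsf K\,\d s.
\]

\emph{Step 1: the heat flow.} Fix $t$. If $p>0$, $k_1$ and $k_2$ solve
$\partial_s=\frac12\Delta$, a direct computation gives
\[
\Big(\partial_s-\frac12\Delta\Big)\frac{k_1k_2}{p}
=-p\,\nabla\frac{k_1}p\cdot\nabla\frac{k_2}p.
\]
Apply this to the components of $j$ and $\nabla p$. Together with de Bruijn's
identity, it yields
\begin{equation}\label{eq:heat}
\partial_s\Ent(p)=-\tfrac12\mathsf I,\qquad\partial_s\mathsf I=-\mathsf K,\qquad
\partial_s\int\frac{|j|^2}p=-\mathsf D,\qquad
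|\partial_s\mathsf F|\le\sqrt{\mathsf D\mathsf K}.
\end{equation}
The first two identities are classical; see \cite{Villani}. By Jensen's
inequality, $\mathsf I\le n/s$ and $\int|j|^2/p\le d_t^2$. Hence
$\int_0^\infty\mathsf D\,\d s\le d_t^2$ and
$|\mathsf F(\sigma)|\le d_t\sqrt{n/\sigma}$. An integration by parts gives
\begin{equation}\label{eq:AB}
B_t\le A_t+a\,\mathsf I(a,t).
\end{equation}
Since $|\mathsf F(s)|\le|\mathsf F(\sigma)|+\int_s^\sigma\sqrt{\mathsf D\mathsf K}$,
Fubini's theorem and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:F}
\int_a^\sigma|\mathsf F|\frac{\d s}{\sqrt s}
\le2\sqrt\sigma\,|\mathsf F(\sigma)|+2\int_a^\sigma\sqrt{\mathsf D\cdot s\mathsf K}\,\d s
\le2\sqrt n\,d_t+2d_t\sqrt{B_t}.
\end{equation}

\emph{Step 2: interpolation.} We first recall why
$\|\nabla^2w\|_{L^2}^2\le C_n\mathsf K$; see also \cite{JM}. Let $v:=\log p$ and
$\mathsf Q:=\int|\nabla v|^4p$. Then
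\[
\mathsf Q=\int|\nabla v|^2\nabla v\cdot\nabla p
=-\int\big(2\nabla v\cdot\nabla^2v\,\nabla v+|\nabla v|^2\Delta v\big)p
\le(2+\sqrt n)\sqrt{\mathsf K\mathsf Q}.
\]
So $\mathsf Q\le(2+\sqrt n)^2\mathsf K$, and the claim follows from
$\nabla^2w=w\big(\frac12\nabla^2v+\frac14\nabla v\otimes\nabla v\big)$.

For every $\kappa>0$, we have
$|\xi|^2\le\kappa s^{-1/2}|\xi|+\kappa^{-2}s|\xi|^4$. Therefore
\[
\mathsf I=4\sum|\xi|^2|\hat w(\xi)|^2
\le4\kappa s^{-1/2}\mathsf S+4C_n\kappa^{-2}s\,\mathsf K.
\]
With $\kappa^2=16C_n$, this gives
\begin{equation}\label{eq:interp}
A_t\le4\kappa\int_a^\sigma\mathsf S\frac{\d s}{\sqrt s}+\frac14B_t.
\end{equation}

\emph{Step 3: entropy production in time.} Fix $s$. Convolution commutes with
$\A$, so for a.e.\ $t$,
\[
\partial_t\Ent(p)=\int p\,\A\log p+\mathsf F
+\int\big((\varphi\mu_t)*G_s\big)\cdot\frac{\nabla p}p.
\]
Concavity of the logarithm gives $\A\log w\le\A w/w$. By \eqref{eq:C2},
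\[
\int p\,\A\log p\le2\int w\,\A w=-2\sum\RE\Psi(\xi)|\hat w(\xi)|^2
\le-2c\,\mathsf S+2c_1.
\]
For the last term, write $(\varphi\mu_t)*G_s=\varphi p+r$. Jensen's inequality
gives $\int|r|^2/p\le ns\Lip(\varphi)^2$. Since $\mathsf I\le n/s$, the last
term equals $-\int p\dv\varphi+\int r\cdot\nabla p/p\le2n\Lip(\varphi)$. Finally,
$-n\log R\le\Ent(p)\le\log\|G_s\|_\infty$. Integrating in $t$, we obtain
\begin{equation}\label{eq:prod}
2c\int_0^T\mathsf S\,\d t\le\omega_0(s)+\int_0^T|\mathsf F|\,\d t,\qquad
\omega_0(s):=\log\big(R^n\|G_s\|_\infty\big)+2T\big(c_1+n\Lip(\varphi)\big).
\end{equation}
The function $\omega_0$ grows logarithmically as $s\downarrow0$. Hence
$\omega_1(\sigma):=\int_0^\sigma\omega_0(s)s^{-1/2}\,\d s$ is finite and tends
to zero with $\sigma$.

\emph{Step 4: conclusion.} Combine \eqref{eq:interp}, \eqref{eq:prod} and
\eqref{eq:F}, and use Young's inequality. For some $C=C(n,c,T)$,
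\[
\int_0^TA_t\,\d t\le C\big(\omega_1(\sigma)+d+d^2\big)+\frac12\int_0^TB_t\,\d t.
\]
The left-hand side is finite, since $\mathsf I\le n/s$. By \eqref{eq:AB},
\[
\int_0^T\!\!\int_a^\sigma\mathsf I\,\d s\,\d t
\le2C\big(\omega_1(\sigma)+d+d^2\big)+\int_0^Ta\,\mathsf I(a,t)\,\d t.
\]
The last term is at most $nT$, so $\mathsf I$ is integrable on
$(0,\sigma)\times(0,T)$. As $\mathsf I$ decreases in $s$, we have
$a\mathsf I(a,t)\le\int_0^a\mathsf I\,\d s$, and the last term tends to zero as
$a\downarrow0$. Now \eqref{eq:ent} follows from \eqref{eq:heat} and the lower
semicontinuity of the entropy. In particular, $\Ent(\mu_t)<\infty$ for a.e.\ $t$.

For such $t$, let $\mu_t^y$ be the translate of $\mu_t$ by $y$, and let $Y,Y'$
be independent with density $G_\sigma$. The difference
$\Delta_t:=\Ent(\mu_t)-\Ent(\mu_t*G_\sigma)$ is the expected relative entropy of
$\mu_t^Y$ with respect to $\mu_t*G_\sigma$. By Pinsker's inequality,
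\[
\|\mu_t-\mu_t*G_{2\sigma}\|\le\E\|\mu_t^Y-\mu_t^{Y'}\|
\le2\,\E\|\mu_t^Y-\mu_t*G_\sigma\|\le2\sqrt{2\Delta_t}.
\]
This proves \eqref{eq:TV}.
\end{proof}

\subsection{Densities and weak solutions}

\begin{corollary}\label{cor:weak}
Under \eqref{eq:C}, statements {\rm(iv)} and {\rm(v)} of Theorem~\ref{thm:main}
hold.
\end{corollary}

\begin{proof}
Let $\mu$ be a flow on $\R^n$ with bounded drift $\beta$, and let $\bar\mu$ be
its projection to $\R^n/\mathbb Z^n$. Theorem~\ref{thm:entropy} with
$\varphi=0$ and $\sigma=1$ gives
\begin{equation}\label{eq:krylov}
\int_0^T\Ent(\bar\mu_t)\,\d t\le C(n,c,c_1,T)\bigg(1+\int|\beta|^2\,\d\mu\bigg).
\end{equation}
The marginal laws of a process $X$ as in (v) form a flow with drift
$\E[\beta_t|X_t=x]$. A measure whose projection has a density has a density
itself, so (v) follows.

For (iv), let $m^\delta$ be the $L^\delta$-flow with drift $\beta$ and the given
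initial law. The bound \eqref{eq:krylov} is uniform in $\delta$. With
Lemma~\ref{lem:flows}(c), it shows that the densities $m^\delta$, $\delta\le1$,
are tight and uniformly integrable on $[0,T]\times\R^n$. Along a sequence
$\delta\downarrow0$, they converge in $C([0,T];\Pc(\R^n))$ and weakly in
$L^1([0,T]\times\R^n)$. We may therefore pass to the limit in \eqref{eq:flow},
although $\beta$ is only Borel. Lemma~\ref{lem:flows}(b) turns the limit into a
weak solution.
\end{proof}

\section{From Kernel-Valued Controls to Strict Controls}\label{sec:strict}

\subsection{Extreme solutions between two common jumps}

Fix $s\in[0,T)$, $\nu\in\Pc(\R^n)$ and a Borel vector field $\beta(t,x,u)$ with
$|\beta|\le M$. Let $\Sc(s,\nu,\beta)$ be the set of measures
\[
\eta(\d t,\d x,\d u)=\d t\,\mu_t(\d x)\,\pi(t,x,\d u)
\quad\text{on }[s,T]\times\R^n\times U,
\]
where $\pi$ is a probability kernel and $\mu$ is an $L$-flow on $[s,T]$ with
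$\mu_s=\nu$ and drift $\bar\beta(t,x):=\int\beta(t,x,u)\pi(t,x,\d u)$. These
conditions are linear in $\eta$, so the set is convex. We call $\eta$
\emph{pure} if $\pi(t,x,\cdot)$ is a Dirac mass for $\mu$-a.e.\ $(t,x)$.

\begin{prop}\label{prop:extreme}
Under \eqref{eq:C}, every extreme point of $\Sc(s,\nu,\beta)$ is pure.
\end{prop}

We split the population into two halves. Wherever both are present, they use
slightly different kernels, biased in opposite directions. A related splitting,
by a conditional median, is used in \cite{PRS}. At an extreme point this bias
must disappear in the limit, which forces the halves to separate at small
scales. The entropy estimate excludes such a separation.

\begin{proof}
We take $s=0$. Let $\eta$ be extreme, and let $\Gamma$ be the set of $(t,x)$ at
which $\pi$ is not a Dirac mass. Choose a Borel injection $\iota:U\to[0,1]$ and
set
\[
\zeta(t,x,u):=\iota(u)-\int\iota(u')\,\pi(t,x,\d u'),\qquad
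h(t,x):=\int\beta(t,x,u)\zeta(t,x,u)\,\pi(t,x,\d u).
\]
Then $|\zeta|\le1$, $\int\zeta\,\d\pi=0$, $|h|\le M$, and
$\Gamma=\{\int\zeta^2\,\d\pi>0\}$. Fix $\varepsilon\in(0,1)$, and define
$p^\delta$, $\bar\beta^\delta$ and $h^\delta$ by \eqref{eq:reg}.

\emph{Step 1: splitting the regularized flow.} Consider the equation
\[
y_t=-\int_0^t\dv P_{t-r}^\delta
\big(\bar\beta^\delta y_r+\varepsilon h^\delta q_r^\delta\big)\,\d r,
\qquad q^\delta:=(p^\delta-|y|)^+.
\]
The flux is Lipschitz in $y$. By \eqref{eq:smoothing} and Picard iteration,
there is a solution $y\in C([0,T];L^1(\R^n))$. The functions
$m_\pm^\delta:=p^\delta\pm y$ solve \eqref{eq:duhamel} with initial law
$p_0^\delta$ and drifts
\[
\beta_\pm^\delta:=\bar\beta^\delta\pm\varepsilon h^\delta\,q^\delta/m_\pm^\delta.
\]
The ratio is read as zero where $q^\delta=0$. Elsewhere
$m_\pm^\delta\ge q^\delta>0$, so the ratio lies in $[0,1]$. By
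Lemma~\ref{lem:flows}(a), $m_\pm^\delta$ are $L^\delta$-flows. In particular they
are nonnegative, and thus
\[
m_+^\delta+m_-^\delta=2p^\delta,\qquad q^\delta=\min(m_+^\delta,m_-^\delta).
\]

\emph{Step 2: use of extremality.} By Lemma~\ref{lem:flows}(c), along a sequence
$\delta\downarrow0$ the flows $m_\pm^\delta$ converge in $C([0,T];\Pc(\R^n))$ and
the measures $q^\delta$ converge weakly on $[0,T]\times\R^n$. The limits have
the form $(1\pm\psi)\mu$ and $\theta\mu$, with $0\le\theta\le1-|\psi|$. All
three sequences are dominated by $2p^\delta$. Approximating $\bar\beta$ and $h$
in $L^2(\mu)$ by bounded continuous functions and using \eqref{eq:strong}, we
find that, weakly,
\[
\bar\beta^\delta m_\pm^\delta\to\bar\beta(1\pm\psi)\mu,\qquad
h^\delta q^\delta\to h\theta\mu.
\]
Hence the nonnegative measures $(1\pm\psi\pm\varepsilon\theta\zeta)\eta$ belong
to $\Sc(0,\nu,\beta)$. Their average is $\eta$, so
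$\psi+\varepsilon\theta\zeta=0$, $\eta$-a.e. Integrating against $\pi$ gives
$\psi=0$, and then $\theta=0$ $\mu$-a.e.\ on $\Gamma$. Consequently,
$m_{\pm,t}^\delta\to\mu_t$ weakly for every $t$, and
\begin{equation}\label{eq:separate}
\lim_\delta\int_0^T\|m_{+,t}^\delta-m_{-,t}^\delta\|\,\d t
=2\lim_\delta\int_0^T\!\!\int(p^\delta-q^\delta)\,\d x\,\d t
=2\int(1-\theta)\,\d\mu\ge2\mu(\Gamma).
\end{equation}

\emph{Step 3: use of the entropy estimate.} Choose a cube $Q=(-R/2,R/2)^n$ and a
smooth vector field $\varphi$, $R$-periodic in $x$, such that
\[
\mu([0,T]\times Q^c)<\varepsilon,\qquad\|\bar\beta-\varphi\|_{L^2(\mu)}<\varepsilon.
\]
For this, approximate $\bar\beta$ by a compactly supported smooth field and
periodize it with a large period. By \eqref{eq:strong}, for small $\delta$,
\[
\|\beta_\pm^\delta-\varphi\|_{L^2(m_\pm^\delta)}\le\big(\sqrt2+M\sqrt T\big)\varepsilon.
\]
By Jensen's inequality, the same bound holds for the projections
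$\bar m_\pm^\delta$ to $\R^n/R\mathbb Z^n$ and their drifts. Thus \eqref{eq:TV}
gives
\[
\int_0^T\|\bar m_{\pm,t}^\delta-\bar m_{\pm,t}^\delta*G_{2\sigma}\|\,\d t
\le C\sqrt{\varepsilon+\omega(\sigma)},
\]
where $C=C(n,c,T,M)$ and $\omega$ does not depend on $\delta$. For fixed $\sigma$
and $t$, we have
$\|(\bar m_{+,t}^\delta-\bar m_{-,t}^\delta)*G_{2\sigma}\|\to0$, because both
measures have the same weak limit. Moreover,
\[
\|m_{+,t}^\delta-m_{-,t}^\delta\|
\le\|\bar m_{+,t}^\delta-\bar m_{-,t}^\delta\|+4p_t^\delta(Q^c).
\]
Let $\delta\downarrow0$ and then $\sigma\downarrow0$. By \eqref{eq:separate},
$\mu(\Gamma)\le C\sqrt\varepsilon+2\varepsilon$. Since $\varepsilon$ is
arbitrary, $\mu(\Gamma)=0$.
\end{proof}

Choquet's theorem now writes every solution as a mixture of pure ones. We need
the following version with a parameter.

\begin{lemma}\label{lem:mixture}
Assume \eqref{eq:C}. Let $(H,\fm)$ be a standard Borel space with a finite
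measure. Let $s^h$, $\nu^h$, $\beta^h(t,x,u)$ and
$r(t,h)\in\Pc(\R^n\times U)$ be jointly Borel, with $\beta^h$ bounded, and
suppose that $\d t\,r(t,h)\in\Sc(s^h,\nu^h,\beta^h)$ for a.e.\ $h$. Then there
are a Borel map $\fa(t,h,x,i)\in U$, $i\in[0,1]$, and a Borel family of laws
$Q^{h,i}$ of c\`adl\`ag paths $(Y_t)_{t\in[s^h,T]}$ with the following
properties.
\begin{itemize}
\item[\rm(a)] For a.e.\ $(h,i)$, $Q^{h,i}$ is the law of a weak solution of
$\d Y_t=\beta^h(t,Y_t,\fa(t,h,Y_t,i))\,\d t+\d L_t$ with initial law $\nu^h$.
\item[\rm(b)] For a.e.\ $(t,h)$ with $t>s^h$, the law of
$(Y_t,\fa(t,h,Y_t,i))$ under $\d i\,Q^{h,i}$ is $r(t,h)$.
\end{itemize}
\end{lemma}

\subsection{Exact realization under Poissonian common noise}

Let $\tau_1<\tau_2<\cdots$ be the jump times of $N$, with marks $z_1,z_2,\dots$,
and let $\tau_0=0$. On $\{\tau_k<T\}$, put
$\mathbf h_k:=(\tau_1,z_1,\dots,\tau_k,z_k)$. Let $H$ be the space of all finite
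histories $h=(t_1,z_1,\dots,t_k,z_k)$ with $0<t_1<\dots<t_k<T$, including the
empty one. We equip it with the finite measure
$\fm:=\sum_k\d t_1\lambda(\d z_1)\cdots\d t_k\lambda(\d z_k)$, and put
$s^h:=t_k$ and $s^\emptyset:=0$.

\begin{theorem}\label{thm:realize}
Let \eqref{eq:C} and Assumption~\ref{ass:basic} hold. Every kernel-valued
control is realized by a strict control of the form
\begin{equation}\label{eq:feedback}
\alpha_t=\fa(t,\mathbf h_k,X_{t-},I_k),\qquad\tau_k<t\le\tau_{k+1}.
\end{equation}
Here $\fa$ is Borel, and the $I_k$ are independent $\F_0$-measurable uniform
random variables, independent of $(X_0,L,N)$. They can be read from the digits
of a single uniform random variable.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to deterministic equations.} Since $\rho$ is
$\Gb$-predictable, there is a Borel map $r$ with $\rho_t=r(t,\mathbf h_k)$ on
$(\tau_k,\tau_{k+1}]$; see \cite{Jacod}. Let
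$\beta^h(t,x,u):=b^\circ(t,x,r(t,h),u)$ and $\nu^\emptyset:=\mu_0$. Let
$\nu^{(h,t,z)}$ be the image of $r(t,h)$ under
$(x,u)\mapsto x+\gamma(t,x,r(t,h),u,z)$. By \eqref{eq:SFP},
$\mu_{\tau_k}=\nu^{\mathbf h_k}$. The complete history on $[0,T]$ has law
$e^{-\bar\lambda T}\fm$. Reading \eqref{eq:SFP} after its last jump, we obtain
\begin{equation}\label{eq:reduce}
\d t\,r(t,h)\in\Sc(s^h,\nu^h,\beta^h)\qquad\text{for }\fm\text{-a.e. }h.
\end{equation}
Conversely, every Borel $r$ satisfying \eqref{eq:reduce} defines a kernel-valued
control.

\emph{Step 2: construction.} Take $\fa$ and $Q^{h,i}$ from
Lemma~\ref{lem:mixture}. Let $Q^{h,i,x}$ be a Borel disintegration of $Q^{h,i}$
with respect to the starting point. Let $X_0\sim\mu_0$, $N$ and uniform random
variables $I_k,J_k$, $k\ge0$, be independent. Given $X_{\tau_k}$, use $J_k$ to
draw a path $Y^k$ on $[\tau_k,T]$ with law $Q^{\mathbf h_k,I_k,X_{\tau_k}}$. Put
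$X:=Y^k$ on $[\tau_k,\tau_{k+1})\cap[0,T]$ and define $\alpha$ by
\eqref{eq:feedback}. If $\tau:=\tau_{k+1}<T$, put
\[
X_\tau:=X_{\tau-}+\gamma(\tau,X_{\tau-},\rho_\tau,\alpha_\tau,z_{k+1}).
\]

\emph{Step 3: the conditional laws.} We show by induction that
$\Law(X_{\tau_k}|\G_T)=\nu^{\mathbf h_k}$ on $\{\tau_k<T\}$. This is clear for
$k=0$. Suppose it holds for $k$. Given $\G_T$, the variable $X_{\tau_k}$ is
independent of $(I_k,J_k)$, so $(I_k,Y^k)$ has law $\d i\,Q^{\mathbf h_k,i}$.
Therefore
\begin{equation}\label{eq:match}
\Law\big((Y_t^k,\fa(t,\mathbf h_k,Y_t^k,I_k))\,\big|\,\G_T\big)=r(t,\mathbf h_k)
\end{equation}
whenever $(t,\mathbf h_k)$ lies outside the null set of
Lemma~\ref{lem:mixture}(b). The law of $(\tau_{k+1},\mathbf h_k)$ on
$\{\tau_{k+1}<T\}$ is absolutely continuous with respect to $\d t\times\fm$.
Hence \eqref{eq:match} holds a.s.\ at $t=\tau_{k+1}$. Given $\G_T$, the path
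$Y^k$ has no fixed discontinuity, so $X_{\tau_{k+1}-}=Y^k_{\tau_{k+1}}$ a.s. The
claim for $k+1$ follows from the definition of $\nu^{(h,t,z)}$.

Thus $\Law((X_t,\alpha_t)|\G_T)=\rho_t$ a.s.\ for a.e.\ $t$. By continuity
between the jumps, $\Law(X_t|\G_T)=\mu_t$ a.s.\ for every $t$. Both right-hand
sides are $\G_t$-measurable, so $\G_T$ can be replaced by $\G_t$.

\emph{Step 4: the noises.} Define $L$ by \eqref{eq:state}, with $L_0=0$. Let
$\F_t$ be generated by $(I_k)$ and by $X$ and $N$ up to time $t$. These are
functions of $X_0$, $(I_k,J_k)$ and of $N$ up to time $t$. So the later
increments of $N$ are independent of $\F_t$. Given $\G_T$ and $(I_k)$, the times
$\tau_k$ are deterministic. On $[\tau_k,\tau_{k+1}]$, the increments of $L$ are
those of the noise driving $Y^k$. By Lemma~\ref{lem:mixture}(a), this noise is a
L\'evy process with exponent $\Psi$ in the filtration of $Y^k$, also
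conditionally on the past up to $\tau_k$. Hence $L$ is a L\'evy process with
exponent $\Psi$ in the filtration $(\F_t\vee\G_T)$. This gives
Definition~\ref{def:strict}(a) and the stated independence.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:easy} and Theorem~\ref{thm:realize}, under \eqref{eq:C} and
Assumption~\ref{ass:basic} the two formulations generate the same processes
$(\mu,\rho)$. They therefore have the same value and the same optimal
conditional laws for any objective and any constraint expressed through
$(\mu,\rho,N)$. No solution of the HJB equation is needed.
\end{remark}

\subsection{Existence of optimal strict controls}

\begin{theorem}\label{thm:exist}
Under \eqref{eq:C} and Assumptions~\ref{ass:basic} and \ref{ass:exist}, the cost
\eqref{eq:cost} is minimized by a strict control of the form
\eqref{eq:feedback}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:easy} and Theorem~\ref{thm:realize}, it suffices to find an
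optimal kernel-valued control. We use dynamic programming over the jump times,
as for piecewise deterministic processes \cite{Davis}.

Let $\mathcal K(s,\nu)$ be the set of pairs $(\mu,\eta)$ of the following kind.
The curve $\mu\in C([0,T];\Pc(\R^n))$ equals $\nu$ on $[0,s]$. The measure
$\eta$ equals $\mathbf 1_{t>s}\,\d t\,\rho_t$, where $\rho_t$ has first marginal
$\mu_t$. On $[s,T]$, equation \eqref{eq:SFP} holds without its jump term. By
Lemma~\ref{lem:flows}(c) and the continuity of $b^\circ$, the Euler scheme with
a constant action has a limit point in $\mathcal K(s,\nu)$, so this set is
nonempty. For the same reasons, if $(s^j,\nu^j)\to(s,\nu)$, then every sequence
$(\mu^j,\eta^j)\in\mathcal K(s^j,\nu^j)$ has a subsequence converging to an
element of $\mathcal K(s,\nu)$.

Let $\Phi_{t,z}(\nu)$ be the image of $\nu$ under
$x\mapsto x+\gamma(t,x,\nu,z)$. For a bounded lower semicontinuous function $v$
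on $[0,T]\times\Pc(\R^n)$, let $\mathcal Tv(s,\nu)$ be the infimum over
$\mathcal K(s,\nu)$ of
\begin{equation}\label{eq:bellman}
\int_s^Te^{-\bar\lambda(t-s)}
\bigg(\hat f(t,\rho_t)+\int_Zv\big(t,\Phi_{t,z}(\mu_t)\big)\lambda(\d z)\bigg)\d t
+e^{-\bar\lambda(T-s)}\hat g(\mu_T).
\end{equation}
This expression is lower semicontinuous along the convergent sequences above.
For the terms with $v$ and $\hat g$, this follows from Fatou's lemma and
continuity. For the term with $\hat f$, extract a weak limit
$\mathbf 1_{t>s}\,\d t\,\Theta_t(\d\rho')$ of the tight sequence
$\mathbf 1_{t>s^j}\,\d t\,\delta_{\rho_t^j}(\d\rho')$. For a.e.\ $t>s$, the
measure $\Theta_t$ has barycenter $\rho_t$ and is carried by the laws with first
marginal $\mu_t$. Jensen's inequality gives
$\int\hat f(t,\rho')\Theta_t(\d\rho')\ge\hat f(t,\rho_t)$, as required.

So the infimum is attained, and $\mathcal Tv$ is bounded and lower
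semicontinuous. The operator $\mathcal T$ is a contraction in the supremum norm,
with factor $1-e^{-\bar\lambda T}$. Let $v$ be its fixed point. The minimizers
of \eqref{eq:bellman} form a Borel set with nonempty compact sections. It has a
Borel selector by \cite[Theorem 18.18]{Kechris}.

Take any kernel-valued control. Let $C_k$ be the cost incurred between
$\tau_k\wedge T$ and $\tau_{k+1}\wedge T$, including the terminal cost if
$\tau_k<T\le\tau_{k+1}$. By \eqref{eq:reduce} and $v=\mathcal Tv$,
\[
\E\big[\mathbf 1_{\tau_k<T}\,v(\tau_k,\mu_{\tau_k})\big]
\le\E\big[C_k+\mathbf 1_{\tau_{k+1}<T}\,v(\tau_{k+1},\mu_{\tau_{k+1}})\big].
\]
Summing over $k$ shows that its cost is at least $v(0,\mu_0)$. Equality holds
for the control that follows the Borel selector at time zero and after each
jump.
\end{proof}

\section{Necessity of the Condition}\label{sec:necessity}

Throughout this section, \eqref{eq:C} fails. There are then a unit vector $e$
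and a sequence $(\xi_l)$ such that
\begin{equation}\label{eq:fail}
|\xi_l|\to\infty,\qquad\xi_l/|\xi_l|\to e,\qquad\RE\Psi(\xi_l)/|\xi_l|\to0.
\end{equation}
We call $(X,v)$ \emph{admissible} if, on some filtered probability space where
$L$ is an $\Fb$-L\'evy process,
\[
X_t=X_0+L_t+e\int_0^tv_r\,\d r,
\]
with $X_0$ being $\F_0$-measurable and $v$ progressively measurable with values
in $[-2,2]$.

\subsection{Oscillating functions that the noise hardly affects}

\begin{lemma}\label{lem:wave}
Let $\beta:[0,T]\times\R^n\to\R$ be bounded and continuous with
$\Lip(\beta)<\infty$, and let $\kappa>0$. There is a continuous complex function
$W(t,x)$ with $|W|\le1$ and $\Lip(W)<\infty$ such that, for every admissible
$(X,v)$,
\begin{gather}
\E\int_0^T\mathbf 1_{|W(t,X_t)|<1}\,\d t\le\kappa,\label{eq:wave1}\\
\bigg|\E\bigg[\int_s^t\big(v_r-\beta(r,X_r)\big)W(r,X_r)^m\,\d r\,\bigg|\,\F_s\bigg]\bigg|\le\kappa,
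\qquad m=1,2,\quad0\le s\le t\le T.\label{eq:wave2}
\end{gather}
\end{lemma}

\begin{proof}
We choose small numbers $\ell,\theta>0$, then a large speed $\varpi$, and finally
$\xi=\xi_l$ with $l$ large. Let $a:=\xi\cdot e$. Take
$\chi\in C_c^\infty((0,1)^n)$ with $0\le\chi\le1$ and $\chi=1$ on
$[\theta,1-\theta]^n$. For $j\in\mathbb Z^n$, put
$y_j(t):=\ell j+\varpi t(1,\dots,1)$, and define
\begin{align*}
V(t,x)&:=\sum_{j\in\mathbb Z^n}\chi\Big(\frac{x-y_j(t)}\ell\Big)
\exp\Big(-\im a\int_0^t\beta(r,y_j(r))\,\d r\Big),\\
W(t,x)&:=V(t,x)\exp\big(\im\xi\cdot x+\im t\IM\Psi(\xi)\big).
\end{align*}
The summands have disjoint supports, so $|W|\le1$.

We have $|W(t,x)|=1$ unless some coordinate of $(x-y_0(t))/\ell$ is within
$\theta$ of an integer. Take $\varpi$ such that $T\varpi/\ell$ is an integer,
and cut $[0,T]$ into intervals of length $\ell/\varpi$. For fixed $x$, some
coordinate is within $2\theta$ of an integer during a fraction at most
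$4n\theta$ of each interval. Freezing $X$ at the left endpoints, we bound the
left-hand side of \eqref{eq:wave1} by
\[
4n\theta T+T\sup_{r\le\ell/\varpi}\Pb\big(|L_r|+2r>\theta\ell\big).
\]
For given $\ell$, this is at most $\kappa$ if $\theta$ is small and then $\varpi$
is large, whatever $\xi$ is.

In the rest of the proof, $O(\cdot)$ is uniform in $t$, $x$ and $\xi$. The
function $V^m$ and its first two $x$-derivatives are $O(1)$, and
\[
|\partial_tV^m+\im ma\beta V^m|\le2a\sqrt n\,\ell\Lip(\beta)+O(1).
\]
The product rule for $\A$ reads
$\A(V^me^{\im m\xi\cdot x})=e^{\im m\xi\cdot x}\big(-\Psi(m\xi)V^m+\A V^m+\Upsilon\big)$,
where
\[
\Upsilon:=\im m\xi\cdot\Sigma\nabla V^m
+\int\big(V^m(t,x+y)-V^m(t,x)\big)\big(e^{\im m\xi\cdot y}-1\big)\Pi(\d y).
\]
By \eqref{eq:LK},
\[
2\RE\Psi(\xi)=\xi\cdot\Sigma\xi+\int|e^{\im\xi\cdot y}-1|^2\,\Pi(\d y),\qquad
\Psi(2\xi)-2\Psi(\xi)=\xi\cdot\Sigma\xi-\int(e^{\im\xi\cdot y}-1)^2\,\Pi(\d y).
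\]
Hence $|\Psi(m\xi)-\im m\IM\Psi(\xi)|\le4\RE\Psi(\xi)$ for $m=1,2$. The
Cauchy-Schwarz inequality gives $\Upsilon=O(\sqrt{\RE\Psi(\xi)})$. Altogether,
for $|v|\le2$,
\[
\big|(\partial_t+\A+v\,e\cdot\nabla)W^m-\im ma(v-\beta)W^m\big|
\le2a\sqrt n\,\ell\Lip(\beta)+O\big(1+\RE\Psi(\xi)\big).
\]
Apply It\^o's formula to $W^m(r,X_r)$ and divide by $ma$. The left-hand side of
\eqref{eq:wave2} is at most
\[
2T\sqrt n\,\ell\Lip(\beta)+O\big(1+\RE\Psi(\xi)\big)/a.
\]
The first term is at most $\kappa/2$ if $\ell$ was chosen small. By
\eqref{eq:fail}, the second is at most $\kappa/2$ for $l$ large.
\end{proof}

\subsection{A null set on which the velocity is prescribed}

\begin{theorem}\label{thm:trap}
Suppose that \eqref{eq:C} fails. There are a continuous function
$\beta_*:[0,T]\times\R^n\to[-\frac12,\frac12]$ and a Lebesgue-null Borel set
$\Xi\subset[0,T]\times\R^n$ such that every admissible $(X,v)$ has the following
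properties, $\d t\times\d\Pb$-a.e.
\begin{itemize}
\item[\rm(a)] On $\{(t,X_t)\in\Xi\}$, we have $v_t=\beta_*(t,X_t)$.
\item[\rm(b)] If $v_t=\beta_*(t,X_t)$ a.e.\ on all of $[0,T]\times\Omega$, then
$(t,X_t)\in\Xi$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varepsilon_k:=4^{-k^2}$ and $\beta_0:=0$. Given $\beta_{k-1}$, take $W_k$
from Lemma~\ref{lem:wave} with $\beta=\beta_{k-1}$ and
$\kappa=\varepsilon_{k+1}$, and put
\[
\beta_k:=\beta_{k-1}-\varepsilon_k\IM W_k.
\]
Then $\beta_k$ converges uniformly to a continuous $\beta_*$, with
$|\beta_*|\le\frac12$ and $|\beta_*-\beta_k|\le2\varepsilon_{k+1}$. Define
\[
\Xi:=\Big\{(t,x):\lim_{k\to\infty}W_k(t,x)^2=1\Big\}.
\]
Below, all functions are evaluated at $(t,X_t)$.

(a) By \eqref{eq:wave2} with $m=2$,
\[
\E\int_0^TY_t(v_t-\beta_*)W_k^2\,\d t\to0
\]
for every bounded simple predictable $Y$. By density in $L^1$, this holds for
every bounded progressively measurable $Y$. Take
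$Y_t=\mathbf 1_\Xi\,(v_t-\beta_*)$. Dominated convergence gives
$\E\int_0^T\mathbf 1_\Xi\,|v_t-\beta_*|^2\,\d t=0$.

(b) Now $|v_t-\beta_{k-1}+\varepsilon_k\IM W_k|\le2\varepsilon_{k+1}$. The
imaginary part of \eqref{eq:wave2} with $m=1$ gives
\[
\E\int_0^T(\IM W_k)^2\,\d t\le(1+2T)\frac{\varepsilon_{k+1}}{\varepsilon_k}.
\]
These bounds and those in \eqref{eq:wave1} are summable in $k$. So, a.e.,
$\IM W_k\to0$ and $|W_k|=1$ for large $k$. Hence $W_k^2\to1$.

Finally, apply (a) with $v\equiv1$ and a standard Gaussian $X_0$. Then $(t,X_t)$
spends no time in $\Xi$, while $X_t$ has a strictly positive density. Thus $\Xi$
is Lebesgue-null.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Suppose that \eqref{eq:C} fails. Since $\beta_*$ is continuous, any limit point,
as $\delta\downarrow0$, of the $L^\delta$-flows with drift $\beta_*e$ is an
$L$-flow with this drift. By Lemma~\ref{lem:flows}, there is a weak solution
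$X^*$ of \eqref{eq:SDE} with drift $\beta_*e$ and $X_0^*=0$. Put
$\mu_t^*:=\Law(X_t^*)$. By Theorem~\ref{thm:trap}(b), the measure $\mu^*$ is
carried by the null set $\Xi$. So (v) fails.

Consider \eqref{eq:SDE} with drift $(\beta_*+\mathbf 1_\Xi)e$. By
Theorem~\ref{thm:trap}(a), a weak solution spends no time in $\Xi$. It then
solves the equation with drift $\beta_*e$, and by (b) it spends almost all its
time in $\Xi$. So there is no weak solution for any initial law, and (iv) fails.

For (ii), take $U=\{-1,1\}$, $b=ue$, $\gamma=0$ and $\mu_0=\delta_0$. The flow
$\mu^*$, with the kernel that gives mass $(1\pm\beta_*(t,x))/2$ to $\pm1$, is a
kernel-valued control. Under any strict control, $(X,\alpha)$ is admissible and
$|\alpha_t|=1>|\beta_*|$. By Theorem~\ref{thm:trap}(a), $(t,X_t)$ spends no time
in $\Xi$. Hence no strict control reproduces even the state marginals $\mu^*$.

For (iii), add the costs $g=0$ and
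$f(t,x,\rho,u)=\mathsf d(\rho^1,\mu_t^*)$, where $\rho^1$ is the first marginal
of $\rho$ and $\mathsf d$ is the bounded Lipschitz metric.
Assumption~\ref{ass:exist} holds, and every strict control has positive cost by
the previous paragraph. The infimum is nevertheless zero. Indeed, adjoin an
independent $N$ to the space carrying $X^*$. On each interval $(t_i,t_i+\tau]$ of
a time grid, take $\alpha=1$ if $e\cdot(X_{t_i}^*-X_{t_i})\ge0$, and $\alpha=-1$
otherwise. Then $|X-X^*|\le3\tau$, and the cost is at most $3T\tau$.
\end{proof}

\section{Examples of Idiosyncratic Noise}\label{sec:example}

\paragraph{Stable noise.} Let $L$ be stable of index $\varsigma\in(0,2]$, with
$L_1$ not supported in an affine hyperplane. Then $\RE\Psi(\xi)$ is comparable to
$|\xi|^\varsigma$, so the statements of Theorem~\ref{thm:main} hold exactly when
$\varsigma\ge1$. The critical case includes the isotropic Cauchy process and the
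process with independent Cauchy coordinates. For these noises,
\eqref{eq:SDE} has weak solutions in every dimension for bounded Borel drifts of
any size. For $\varsigma<1$, all five statements fail, although $L_t$ has a
smooth density.

\paragraph{Jump-diffusions.} If $\Pi$ is finite, as in the model with Poissonian
idiosyncratic noise considered in \cite{BWWY}, the jumps make a bounded
contribution to $\RE\Psi$. Then \eqref{eq:C} holds exactly when $\Sigma$ is
invertible. Among the usual one-dimensional pure-jump models, the normal inverse
Gaussian process satisfies \eqref{eq:C}, and the variance gamma process does not.

\paragraph{Unbounded variation is not enough.} Let $n=1$, $\Sigma=0$ and
\[
\Pi(\d y)=\frac{\mathbf 1_{0<|y|<1/2}}{y^2\log(1/|y|)}\,\d y.
\]
Since $\int|y|\,\Pi(\d y)=\infty$, the paths have unbounded variation on every
interval. However, by dominated convergence,
\[
\frac{\RE\Psi(\xi)}{|\xi|}
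=\int_{|y|<|\xi|/2}\frac{1-\cos y}{y^2\log(|\xi|/|y|)}\,\d y\longrightarrow0
\qquad\text{as }|\xi|\to\infty.
\]
So some kernel-valued controls cannot be realized under this noise.

\appendix
\section{Proofs of Auxiliary Results}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
Let $\mu_t$ be the time marginals of $\Law(X|\G_T)$. This process is c\`adl\`ag.
The increments of $N$ after time $t$ are independent of $\F_t$, so
$\mu_t=\Law(X_t|\G_t)$. Apply It\^o's formula to $\phi(X_t)$ and condition on
$\G_T$. The martingale terms driven by $L$ disappear, because $L$ is a L\'evy
process in the filtration $(\F_t\vee\G_T)$.

The common jump term has the form $\int Y\,\d N$ with $Y_s(z)$ bounded and
$\Fb$-predictable. Let $\hat Y$ be $\Gb$-predictable with
$\hat Y_s(z)=\E[Y_s(z)|\G_s]$ a.e. We claim that
$\E[\int Y\,\d N|\G_T]=\int\hat Y\,\d N$. Let $\mathcal E$ be the stochastic
exponential of $\int k\,\d\tilde N$, with $k(s,z)$ bounded and deterministic. It
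is an $\Fb$-martingale, and
\[
\E\bigg[\mathcal E_T\int(Y-\hat Y)\,\d N\bigg]
=\E\int_0^T\!\!\int_Z\mathcal E_{s-}(1+k)(Y-\hat Y)\,\lambda(\d z)\,\d s=0.
\]
Such variables $\mathcal E_T$ are total in $L^2(\G_T)$. This proves the claim and
gives \eqref{eq:SFP}, first for a countable family of test functions and then
for all of them by approximation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flows}]
(a) Girsanov's theorem, applied to $B$, gives a weak solution of
$\d X_t=\beta(t,X_t)\d t+\d L_t^\delta$. Its marginals form a flow. Variation of
constants in \eqref{eq:flow} with $\phi=e^{\im\xi\cdot x}$ shows that every flow
solves \eqref{eq:duhamel}. Uniqueness for \eqref{eq:duhamel} follows from
\eqref{eq:smoothing} and Gronwall's lemma with the kernel $(t-r)^{-1/2}$.

(b) By (a), $p^\delta$ is the family of marginals of a weak solution
\[
X^\delta=X_0^\delta+L+\sqrt\delta B+D^\delta,\qquad
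D_t^\delta:=\int_0^t\beta^\delta(r,X_r^\delta)\,\d r.
\]
The paths of $D^\delta$ are uniformly Lipschitz. So $(X_0^\delta,L,D^\delta)$
converges in law along a sequence to some $(X_0,L,D)$. The independence of the
increments of $L$ from the joint past is preserved, and $X:=X_0+L+D$ has
marginals $\mu_t$. For bounded continuous $\varphi$, \eqref{eq:strong} gives
\[
\E\sup_{t\le T}\bigg|D_t-\int_0^t\varphi(r,X_r)\,\d r\bigg|
\le\sqrt T\,\|\beta-\varphi\|_{L^2(\mu)}.
\]
Letting $\varphi\to\beta$ in $L^2(\mu)$, we obtain
$D_t=\int_0^t\beta(r,X_r)\,\d r$.

(c) By (b), applied to $L^\delta$, each flow consists of the marginals of
$X_0+L^\delta+D$ with a uniformly Lipschitz $D$. The flows are therefore tight
and equicontinuous, and the Arzel\`a-Ascoli theorem applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Let $\mathcal M$ be the Polish space of nonnegative measures of mass $T-s$ on
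$[s,T]\times\R^n\times U$. A measure $\eta\in\mathcal M$ belongs to
$\Sc:=\Sc(s,\nu,\beta)$ if and only if
\begin{equation}\label{eq:constraints}
\int(\partial_t+\A+\beta\cdot\nabla)v\,\d\eta=-\langle v(s,\cdot),\nu\rangle,
\qquad v(t,x)=(T-t)^ke^{\im\xi\cdot x},\quad k\ge1,\ \xi\in\mathbb Q^n.
\end{equation}
Indeed, the case $\xi=0$ fixes the time marginal. The other cases give
\eqref{eq:flow} for these exponentials and a.e.\ $t$. Its right-hand side is
continuous in $(t,\xi)$, so L\'evy's continuity theorem provides a continuous
version of $(\mu_t)$. Thus $\Sc$ is defined by countably many constraints
$\langle F_k,\eta\rangle=c_k$ with bounded Borel $F_k$.

Every $\eta\in\Sc$ is a mixture of extreme points of $\Sc$. This is a case of the
theorem of von Weizs\"acker and Winkler~\cite{WW}, and we recall a proof. The
laws $\Theta\in\Pc(\mathcal M)$ with barycenter $\eta$ form a closed set, which
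is tight by Markov's inequality. On this compact set, the map
$\Theta\mapsto\int|\langle F_k,\eta'\rangle-c_k|\,\Theta(\d\eta')$ is continuous,
as one sees by approximating $F_k$ in $L^1(\eta)$ by bounded continuous
functions. So the laws carried by $\Sc$ form a compact subset, which contains
$\delta_\eta$. Maximize $\int\Phi\,\d\Theta$ over this subset, where
$\Phi(\eta'):=\sum_k2^{-k}\langle\phi_k,\eta'\rangle^2$ and $(\phi_k)$ is a
measure-determining sequence of continuous functions bounded by one. The
function $\Phi$ is strictly convex. If a maximizer charged the analytic set of
non-extreme points, we could split these points measurably by the Jankov-von
Neumann theorem \cite[Theorem 18.1]{Kechris} and increase the integral.

By Proposition~\ref{prop:extreme}, $\eta$ is therefore a mixture of pure elements
of $\Sc$. The kernel $\pi$ of a measure $\eta'$ can be chosen jointly Borel in
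$(\eta',t,x)$; see \cite[Chapter 1]{Kallenberg}. Together with
\eqref{eq:constraints}, this shows that being a pure element of
$\Sc(s^h,\nu^h,\beta^h)$ is a Borel condition on $(h,\eta')$. By the Jankov-von
Neumann theorem, the mixing law of $\d t\,r(t,h)$ can be chosen Borel in $h$
outside an $\fm$-null set. Write it as the image of Lebesgue measure under a
jointly Borel map $i\mapsto\eta^{h,i}$, and let $\fa(t,h,x,i)$ be the atom of the
kernel of $\eta^{h,i}$.

By Lemma~\ref{lem:flows}(b), for a.e.\ $(h,i)$ there is a weak solution as in (a)
whose marginals are those of $\eta^{h,i}$. In terms of its law $Q$, this amounts
to countably many martingale and marginal identities, which are Borel in
$(h,i,Q)$. A second selection gives $Q^{h,i}$. Property (b) follows from
$\int_0^1\eta^{h,i}\,\d i=\d t\,r(t,h)$.
\end{proof}

\end{document}
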